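# Perfect conflict graphs for the maximum $k$-balanced subgraph of a signed graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E,s)$ be a signed graph without parallel edges. Its $k$-balanced induced subgraphs, with their classes labeled, are the stable sets of a conflict graph $C_k(G)$. Clique inequalities account for most of the cuts in the branch-and-cut algorithm of Figueiredo, Frota and Labbé for finding a largest such subgraph. For every $k\ge2$, we determine when clique inequalities describe the stable set polytope of $C_k(G)$, that is, when $C_k(G)$ is perfect. For $k=2$, this happens exactly when induced paths with the same ends have the same sign and one signed $K_5$, up to switching, is excluded. For $k\ge3$, the answer does not depend on $k$: the graph must be glued along positive cliques from complete clusterable graphs and from pairs of positive cliques joined by arbitrary negative edges. Both classes can be recognized in polynomial time. On them, the problem is polynomially solvable and has a linear programming formulation with $O(k(|V|+|E|))$ constraints, and clique cuts make the representatives formulation integral once the representatives are fixed.

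*Keywords:* Signed graph; Balanced graph; Perfect graph; Clique inequalities; Integer programming.

## 1. Introduction

A *signed graph* $G=(V,E,s)$ is a finite undirected graph in which each edge $e$ carries a sign $s(e)\in\{+,-\}$. Loops and parallel edges are excluded throughout. We write $G^+$ and $G^-$ for the spanning subgraphs formed by the positive and by the negative edges. The signed graph is *$k$-balanced* if its vertices can be labeled with $1,\dots,k$ so that the ends of positive edges get equal labels and the ends of negative edges get different labels. It is *clusterable* if it is $k$-balanced for some $k$. The *maximum $k$-balanced subgraph problem* ($k$-MBS problem) asks for the largest number $v(G,k)$ of vertices in a $k$-balanced induced subgraph. We study the graph that records which labeling decisions exclude each other.

**Definition 1.1** (Conflict graph)**.** The graph $C_k(G)$ has vertex set $V\times\{1,\dots,k\}$. Two vertices $(u,p)$ and $(v,q)$ are adjacent in each of the following cases:

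- $u=v$ and $p\ne q$;
- $uv$ is a positive edge and $p\ne q$;
- $uv$ is a negative edge and $p=q$.

The stable sets of $C_k(G)$ are the labeled $k$-balanced induced subgraphs of $G$, so its stability number is $v(G,k)$. Our question is: *for which signed graphs do the clique inequalities describe the stable set polytope of $C_k(G)$?*

Balance and clusterability were introduced by Harary [16] and Davis [9] as models of groups divided into opposing camps. The 2-MBS problem has been studied polyhedrally in [1, 13]. Figueiredo, Frota and Labbé [12] treated general $k$ with a representatives formulation and a branch-and-cut algorithm. On their random instances, usually more than 90% of the cuts were clique inequalities, and the linear relaxation became weaker for $k\ge3$. These observations motivate the question.

The answer is known when all edges are negative, since $C_k(G)$ is then the Cartesian product of $G$ and $K_k$. This product is perfect for $k=2$ exactly when $G$ is a parity graph, and for $k\ge3$ exactly when every block of $G$ is complete (Ravindra and Parthasarathy [18], de Werra and Hertz [10]). Parity graphs were analyzed by Burlet and Uhry [2]. Cicerone and Di Stefano [5] showed that they are the graphs whose components in Cunningham's split decomposition [8] are bipartite or complete. Hertz [17] characterized the switching classes that consist of perfect graphs, and his obstruction is the pentagon of Section 3.1.

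Recently, Coutinho [7] observed that if $C_2(G)$ is perfect, then projected clique inequalities describe the balanced induced subgraph polytope. He also showed that the converse fails. Weller and Jebara [21] studied the perfection of a different conflict graph attached to binary signed models. We know of no earlier characterization of the perfection of $C_k(G)$ for arbitrary signs, for any $k\ge2$.

In this paper we give one for every $k\ge2$. Theorem 3.2 settles $k=2$ by forbidden subgraphs, by a condition on paths and by a decomposition. Theorem 3.6 settles $k\ge3$, and shows that in this range the negative-clique and positive-clique inequalities of [12] suffice whenever all clique inequalities do. Section 2 relates these statements to the representatives formulation, and Section 4 derives algorithmic consequences.

We close this section with notation. A *clique* is a set of pairwise adjacent vertices, whatever the signs. It is *positive* (*negative*) if all its edges are positive (negative), and a single vertex is both. A *hole* is a chordless cycle of length at least four, and it is *odd* if its length is odd. A graph without holes is *chordal*. A *positive component* is the vertex set of a component of $G^+$. For $S\subseteq V$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$. The set $N^+[u]$ consists of $u$ and its positive neighbors. The subpath of a path $P$ between $u$ and $v$ is $P[u,v]$.

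The *sign* of a walk is the product of the signs of its edges. A cycle is *balanced* if its sign is $+$, and $G$ is *balanced* if all its cycles are. *Switching* at $U\subseteq V$ reverses the sign of every edge with exactly one end in $U$. A signed graph is balanced if and only if it is 2-balanced, and if and only if some switching makes all its edges positive [16].

## 2. Conflict graph and integer formulation

Let $x_v^p$ be the variable of the vertex $(v,p)$, and let $S_{G,k}$ be the convex hull of the incidence vectors of the stable sets of $C_k(G)$. By a theorem of Chvátal [4], nonnegativity and clique inequalities describe the stable set polytope of a graph if and only if the graph is perfect. Two families of clique inequalities will be important:

$$\sum_{v\in K}x_v^p\le1\qquad\text{for every negative clique }K\text{ and every label }p,\tag{1}$$

$$\sum_{p=1}^k\max_{v\in K}x_v^p\le1\qquad\text{for every positive clique }K.\tag{2}$$

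Here (2) abbreviates the linear inequalities obtained by choosing one vertex of $K$ for each label. These are the negative-clique and positive-clique inequalities of [12], written for fixed labels.

Deleting vertices of $G$, or lowering $k$, gives an induced subgraph of $C_k(G)$. Since $C_1(G)=G^-$, the case $k=1$ is ordinary perfection. Switching at $U$ does not change $C_2(G)$ up to isomorphism, as it only exchanges the two labels on $U$.

In the formulation of [12], the vertices are numbered and each class is represented by its smallest vertex. There is a binary variable $x_v^p$, meaning that $p$ represents $v$, whenever $p=v$, or $p<v$ and $pv$ is not a negative edge. The objective is the sum of all variables. Two variables *conflict* if no feasible solution sets both to 1. A *clique cut* bounds a sum of pairwise conflicting variables by 1.

For $R\subseteq V$ with $|R|\le k$, let $L(G,k,R)$ be the polytope defined by $0\le x_v^p\le x_p^p$, all clique cuts, and the equations $x_p^p=1$ for $p\in R$ and $x_p^p=0$ for $p\notin R$. This system implies the linear constraints of [12] and all the clique-based inequalities introduced there.

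**Proposition 2.1.**

*(a) If $C_k(G)$ is perfect, then $L(G,k,R)$ is integral for every numbering of $V$ and every $R$.*

*(b) If $C_k(G)$ has an odd hole, then one can add a set $R$ of $k$ vertices to $G$ so that, in the resulting signed graph $G'$, the maximum of the objective over $L(G',k,R)$ exceeds its maximum over the integer points of $L(G',k,R)$.*

*Proof.* (a) The variables $x_v^p$ with $p\notin R$ vanish. Identify the others with vertices of $C_{|R|}(G)$, using $R$ as the set of labels. Adjacent vertices give conflicting variables. By Chvátal's theorem, $L(G,k,R)$ is therefore contained in the face of $S_{G,|R|}$ on which $x_p^p=1$ for $p\in R$ and the nonexistent variables are 0. Every vertex of this face is a feasible solution with representatives $R$, so the two polytopes are equal.

(b) Let $H$ be an odd hole with $2h+1$ vertices. Add vertices $R=\{1,\dots,k\}$, numbered before $V$, and join $p\in R$ to $v\in V$ by a negative edge exactly when $(v,p)\notin H$. The variables $x_v^p$ with $p\in R$ and $v\in V$ correspond to the vertices of $H$. The integer points correspond to the stable sets of $H$, so their best value is $k+h$. Now give value 1 to $x_p^p$ for $p\in R$, value $1/2$ to the variables of $H$, and value 0 to the rest. The only conflicts among the nonzero variables are the edges of $H$. This point therefore lies in $L(G',k,R)$, and its value is $k+h+1/2$. □

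We shall see that, for $k\ge2$, one of the two cases of Proposition 2.1 always applies.

## 3. Polyhedral study

Most of the odd holes found in this section are built with the following lemma.

**Lemma 3.1** (Lifting a path)**.** *Let $P$ be a signed path of length at least two with ends $u,v$, and let $a,b\in\{1,2\}$. Then $C_2(P)$ has an induced path from $(u,a)$ to $(v,b)$, of length at least two, that avoids $(u,3-a)$ and $(v,3-b)$. Its length is even if and only if either $a=b$ and $P$ is positive, or $a\ne b$ and $P$ is negative.*

*Proof.* The statement is invariant under switching, so assume that all edges of $P$ are negative. Then $P$ is positive exactly when its length is even, and $C_2(P)$ is a ladder with rails $P\times\{1\}$ and $P\times\{2\}$. If $a=b$, follow one rail. Otherwise, change rails at an interior vertex of $P$. □

### 3.1. The case $k=2$

We call $G$ *path-consistent* if any two induced paths with the same ends have the same sign. An *antibalanced gem* consists of an induced path on four vertices and a fifth vertex adjacent to all four, such that the three triangles are unbalanced. A *pentagon* is a signed $K_5$ that can be switched so that its negative edges form a 5-cycle.

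A *split* is a partition $(A,B)$ of $V$ with $|A|,|B|\ge2$ and the following property. There are sets $A_0\subseteq A$ and $B_0\subseteq B$ such that the edges between $A$ and $B$ are exactly the pairs in $A_0\times B_0$, and after some switching these edges all have the same sign.

**Theorem 3.2.** *The following statements are equivalent.*

*(a) $C_2(G)$ is perfect.*

*(b) $C_2(G)$ has no odd hole.*

*(c) Every unbalanced cycle of length at least four has at least two chords, and $G$ has no induced antibalanced gem and no pentagon.*

*(d) $G$ is path-consistent and has no pentagon.*

*(e) Every connected induced subgraph of $G$ with at least four vertices is balanced or has a split.*

The proof is divided into three lemmas and a composition step.

**Lemma 3.3** (Obstructions)**.** *In Theorem 3.2, (b) implies (c).*

*Proof.* Consider an unbalanced cycle of length at least four with at most one chord. Let $u,v$ be the ends of the chord, or any two nonconsecutive vertices if there is none. The cycle consists of two $u$–$v$ paths of opposite signs, each of length at least two. Choose $a,b$ so that $(u,a)$ and $(v,b)$ are nonadjacent, and apply Lemma 3.1 to both paths. The two lifts have different parities and form an odd hole.

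An antibalanced gem with path $v_1v_2v_3v_4$ and fifth vertex $w$ can be switched so that all its edges are negative. It then gives the hole
$$(v_1,1),\ (v_2,1),\ (v_3,1),\ (v_4,1),\ (v_4,2),\ (w,2),\ (v_1,2).$$
After a switching, a pentagon gives a hole of length five that uses only label 1. □

**Lemma 3.4** (Path consistency)**.** *In Theorem 3.2, (c) implies (d).*

*Proof.* Let $G$ satisfy (c) but not be path-consistent, with $|V|$ minimum. Then two induced paths with the same ends have the same sign whenever some vertex is missed by both.

Choose induced paths $P,Q$ of opposite signs with common ends $u,v$, with $P$ as short as possible. Both have length at least two. If they shared an interior vertex $w$, then $P[u,w]$ and $Q[u,w]$ would have the same sign, and so would $P[w,v]$ and $Q[w,v]$. Hence $P\cup Q$ is an unbalanced cycle.

Suppose first that $P=u,p,v$. Let $u=q_0,q_1,\dots,q_r=v$ be the neighbors of $p$ along $Q$. The cycle $P\cup Q$ has $r-1$ chords, so $r\ge3$. Let $Z_i$ be the chordless cycle formed by $p$ and $Q[q_{i-1},q_i]$. The cycle formed by $p$ and $Q[q_{i-1},q_{i+1}]$ has exactly one chord, so it is balanced. Thus all the $Z_i$ have the same sign. The product of their signs is the sign of $P\cup Q$, so they are all unbalanced, and by (c) they are triangles. Then $p,q_0,q_1,q_2,q_3$ induce an antibalanced gem, a contradiction.

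Hence $P$ and $Q$ have length at least three. Let $p$ and $q$ be the neighbors of $u$ on $P$ and $Q$. Neither is adjacent to $v$. The vertex $p$ has a neighbor in the interior of $Q$. Otherwise, $P[p,v]$ and the path formed by $p$ and $Q$ would contradict the choice of $P$.

Let $q'$ be the last neighbor of $p$ on $Q$. The path formed by $p$ and $Q[q',v]$ is induced and misses $u$, so it has the same sign as $P[p,v]$. Consequently, the paths $u,p,q'$ and $Q[u,q']$ have opposite signs. Both miss $v$, so the first is not induced. Thus $q'=q$ and the triangle $upq$ is unbalanced. Since $q$ has the neighbor $p$ in the interior of $P$, the same argument shows that $p$ is the last neighbor of $q$ on $P$.

It follows that $u$ is the only common neighbor of $p$ and $q$ in $P\cup Q$. Take a shortest $p$–$q$ path with vertices in $(V(P)\cup V(Q))\setminus\{u\}$ that does not use the edge $pq$. Together with $pq$ it forms a hole, which is balanced by (c). Replacing the edge $pq$ by the path $p,u,q$ gives an unbalanced cycle with exactly one chord, a contradiction. □

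The next lemma uses distance layers, as Burlet and Uhry [2] did for parity graphs.

**Lemma 3.5** (Existence of a split)**.** *Let $G$ be connected, path-consistent and unbalanced. If $G$ is not complete, then it has a split.*

*Proof.* Choose a root $r$, and let $L_i$ be the set of vertices at distance $i$ from $r$. All shortest paths from $r$ to a given vertex have the same sign. Switch at the vertices for which this sign is negative. Now every induced path starting at $r$ is positive, and so is every edge between consecutive layers. The new sign of an edge is the sign of the closed walk formed by that edge and two shortest paths from $r$. In particular, it does not depend on earlier switchings.

Since $G$ is unbalanced, some layer contains a negative edge. Let $d=d(r)\ge1$ be the largest index of such a layer. Let $X$ be the vertex set of a component of $G^-[L_d]$ with $|X|\ge2$. Every edge with exactly one end in $X$ is positive.

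Call a vertex $z\notin X$ *mixed* if it has both a neighbor and a non-neighbor in $X$. In that case $X$ contains a negative edge $uv$ such that $z$ is adjacent to $u$ but not to $v$. The path $z,u,v$ is induced and negative, so

$$\text{no connected induced subgraph with only positive edges contains both }z\text{ and }v.\tag{3}$$

*Claim 1. Every mixed vertex lies in $L_{d+1}$.*

If $z\in L_{d-1}$, then a shortest $r$–$z$ path followed by $u,v$ is induced and negative, which is impossible. So all vertices of $X$ have the same set $W$ of neighbors in $L_{d-1}$. Suppose that $z\in L_d$, and let $w\in L_{d-1}$ be a neighbor of $z$. If $w\in W$, then $\{z,w,v\}$ contradicts (3). Otherwise, a shortest $r$–$w$ path followed by $z,u,v$ is induced and negative. This proves the claim.

*Claim 2. If a component $D$ of the subgraph induced by $\bigcup_{i>d}L_i$ contains a mixed vertex $z$, then $N(D)\subseteq X$.*

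All edges with an end in $D$ are positive, so by (3) the vertex $v$ has no neighbor in $D$. Suppose that $y\in N(D)\setminus X$. Then $y\in L_d$, and we choose a neighbor $w\in L_{d-1}$ of $y$. If $y$ is adjacent to $v$, then $D\cup\{y,v\}$ contradicts (3). If $w\in W$, then $D\cup\{y,w,v\}$ does. Hence $w\notin W$ and, by Claim 1, $y$ has no neighbor in $X$. Take a shortest $r$–$w$ path, then $y$, then a shortest $y$–$u$ path with interior in $D$, then $v$. The resulting path is induced, and its only negative edge is $uv$. This contradiction proves the claim.

Let $A$ be the union of $X$ and the components $D$ that contain a mixed vertex, and let $B=V\setminus A$. Every edge between $A$ and $B$ is positive and has an end in $X$, and no vertex of $B$ is mixed. So $(A,B)$ is a split unless $B=\{r\}$.

Suppose that $B=\{r\}$ for every root $r$. Then $d(r)=1$ and $X=L_1$ for every root. If some vertex $z$ were mixed, then $r$ and $v$ would both be at distance two from $z$, through $u$. The triangle $urv$ is unbalanced, so with $z$ as the root the edge $rv$ would be negative. This would give $d(z)\ge2$. Hence no vertex is mixed, $A=X$, and $r$ is adjacent to all other vertices. This holds for every $r$, so $G$ is complete. □

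*Proof of Theorem 3.2.* Clearly (a) implies (b), and Lemmas 3.3 and 3.4 lead from (b) to (d).

Assume (d), which is inherited by induced subgraphs. By Lemma 3.5, to prove (e) it remains to find a split when $G$ is complete and $|V|\ge4$. Fix a vertex $r$ and switch so that all edges at $r$ are positive. The graph $G^--r$ has no induced path $v_1v_2v_3v_4$. Indeed, after switching at $\{v_1,v_4\}$, the negative edges on these five vertices would form the cycle $r,v_1,v_3,v_2,v_4$.

By Seinsche's theorem [19], a graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement. Thus $V\setminus\{r\}$ has a partition into nonempty sets $X_1,X_2$, with $|X_1|\ge2$, such that all edges between them have the same sign. Switching at $r$ if necessary shows that $(X_1,X_2\cup\{r\})$ is a split.

Finally, we derive (a) from (e) by induction on $|V|$. We use the 2-join theorem of Cornuéjols and Cunningham [6]:

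> *Let $H_1,H_2$ be disjoint perfect graphs, and let $y_iz_i$ be an edge of $H_i$ that lies in no triangle. Delete the four ends of these edges. Join every remaining neighbor of $y_1$ to every remaining neighbor of $y_2$, and do the same for $z_1$ and $z_2$. The resulting graph is perfect.*

We may assume that $G$ is connected. If $G$ is balanced, then $C_2(G)$ is bipartite. If $G$ is an unbalanced triangle, then $C_2(G)$ is the triangular prism, which is perfect. Otherwise $G$ has a split, and we switch so that the edges between $A_0$ and $B_0$ are negative. Choose $a\in A_0$ and $b\in B_0$, and define the two *pieces*
$$G_1=G[A\cup\{b\}],\qquad G_2=G[B\cup\{a\}].$$
Their conflict graphs are perfect by induction. The edge $(b,1)(b,2)$ of $C_2(G_1)$ and the edge $(a,1)(a,2)$ of $C_2(G_2)$ lie in no triangle. The 2-join along these edges is $C_2(G)$. □

### 3.2. The case $k\ge3$

A signed graph is *basic* if its vertex set can be partitioned into positive cliques $K_1,\dots,K_r$, with only negative edges between different cliques, such that either $r\le2$ or the graph is complete.

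Suppose that $V=V_1\cup V_2$, that $V_1\cap V_2$ is a positive clique or empty, and that no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$. We then say that $G$ is obtained by *gluing* $G[V_1]$ and $G[V_2]$.

**Theorem 3.6.** *For every $k\ge3$, the following statements are equivalent.*

*(a) $C_k(G)$ is perfect.*

*(b) $C_k(G)$ has no odd hole.*

*(c) Every positive component $K$ induces a chordal graph without negative edges. Moreover, for every component $D$ of $G-K$, both $N(D)$ and $N(K)\cap D$ are cliques or empty.*

*(d) $G$ can be built from basic graphs by repeated gluing.*

*(e) $S_{G,k}$ is described by nonnegativity and inequalities (1) and (2).*

Conditions (c) and (d) do not involve $k$. When all edges are positive, they say that $G$ is chordal. The first lemma shows how a third label creates odd holes.

**Lemma 3.7** (Closing a path)**.** *Let $Q$ be an induced path of $G$ of length at least two, with ends $v,v'$. Let $W$ be an induced path of $G^-$, possibly a single vertex, with ends $w,w'$. Suppose that the pairs $(t,y)\in V(W)\times V(Q)$ with $t\in N^+[y]$ are exactly $(w,v)$ and $(w',v')$. Then $C_3(G)$ has an odd hole.*

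*Proof.* For $a\in\{1,2\}$, the vertices $(t,3)$ and $(y,a)$ are adjacent exactly when $t\in N^+[y]$. Thus $W\times\{3\}$ and any lift of $Q$ given by Lemma 3.1 form a hole. Choose the end labels of the lift so that this hole is odd. □

**Lemma 3.8** (Local conditions)**.** *Suppose that $C_3(G)$ has no odd hole.*

*(i) No triangle has exactly one negative edge.*

*(ii) If $v,u,v'$ is an induced path whose two edges have the same sign, then every $v$–$v'$ path has an interior vertex in $N^+[u]$.*

*(iii) Every hole of $G$ has length four, and its signs alternate.*

*Proof.* (i) If $uv$ and $uv'$ are positive and $vv'$ is negative, then $(u,3),(v,1),(v,3),(v',3),(v',2)$ is a hole.

(ii) Suppose that some $v$–$v'$ path has no interior vertex in $N^+[u]$, and let $Q$ be a shortest one. It is induced and has length at least two. If $uv$ and $uv'$ are positive, Lemma 3.7 with $W=u$ gives an odd hole. This settles the positive case.

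Now let $uv$ and $uv'$ be negative. The path $Q$ has no two consecutive positive edges $yt,ty'$. Otherwise, the rest of the cycle formed by $Q$ and $u$ would be a $y$–$y'$ path with no interior vertex in $N^+[t]$, contrary to the positive case. In particular, $Q$ has a negative edge.

Obtain $Q'$ from $Q$ by deleting $v$ if the first edge is positive, and deleting $v'$ if the last edge is positive. All negative edges of $Q$ remain. The set $N^+[u]$ misses $Q'$. The set $N^+[v]$ meets $Q'$ only in its first vertex, and $N^+[v']$ meets it only in its last vertex. If $Q'$ has length at least two, apply Lemma 3.7 to $Q'$ and $W=v,u,v'$. Otherwise, $Q'$ is a single negative edge $yy'$, and $(u,3),(v,3),(y,1),(y',1),(v',3)$ is a hole.

(iii) By (ii), consecutive edges of a hole have different signs. If the hole has length at least six, apply Lemma 3.7 with $W$ one of its negative edges and $Q$ the path on its other vertices. □

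**Lemma 3.9** (Positive components)**.** *In Theorem 3.6, (b) implies (c).*

*Proof.* Neither $C_2(G)$ nor $C_3(G)$ has an odd hole. So $G$ is path-consistent by Theorem 3.2, and statements (i)–(iii) of Lemma 3.8 hold. Let $K$ be a positive component.

Suppose that $G[K]$ has a negative edge, and choose one whose ends are closest in $G^+$. Together with a shortest positive path between its ends, it forms a chordless cycle with exactly one negative edge. This contradicts (i) or (iii). Hence $G[K]$ has only positive edges, and it is chordal by (iii).

Let $D$ be a component of $G-K$, and suppose that $v,v'\in N(D)$ are nonadjacent. Let $P=v,u,y,\dots$ be a shortest $v$–$v'$ path in $G[K]$, where possibly $y=v'$. Go from $v$ through $D$ to $v'$, and then back along $P$ to $y$. Since $N^+[u]\subseteq K$ and $P$ is induced, this $v$–$y$ path has no interior vertex in $N^+[u]$, contrary to (ii). Thus any two vertices of $N(D)$ are adjacent.

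Finally, suppose that $N(K)\cap D$ contains nonadjacent vertices $v,v'$. Choose them at minimum distance in $G[D]$, and let $Q$ be a shortest path between them in $G[D]$. All edges between $K$ and $D$ are negative, so by (ii) the vertices $v,v'$ have no common neighbor in $K$. Let $u$ and $u'$ be neighbors of $v$ and $v'$ in $K$. They lie in $N(D)$, so $P'=v,u,u',v'$ is an induced path with signs $-,+,-$.

If $Q$ has length at least three, then the choice of $v,v'$ ensures that no interior vertex of $Q$ has a neighbor in $K$. Then $P'\cup Q$ is a hole of length at least six, contrary to (iii). So $Q=v,t,v'$. By path consistency, $Q$ is positive, and its two edges have the same sign. But the interior of $P'$ misses $N^+[t]$, contrary to (ii). □

**Lemma 3.10** (Decomposition)**.** *In Theorem 3.6, (c) implies (d).*

*Proof.* We use induction on $|V|$. Suppose that $G$ is obtained by gluing two smaller graphs $G[V_1]$ and $G[V_2]$. A positive path that leaves $V_i$ and returns can be shortened through $V_1\cap V_2$. So the positive components of $G[V_i]$ are the nonempty sets $K\cap V_i$, where $K$ is a positive component of $G$. Each component of $G[V_i]-K$ lies in a component of $G-K$. Hence both graphs satisfy (c), and induction applies.

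Now assume that there is no such decomposition. Then $G$ is connected, and we show that it is basic. If $G$ has only one positive component, then it is complete, because a chordal graph that is not complete has a clique cutset [11].

Otherwise, let $K$ be any positive component and $D$ a component of $G-K$. The set $N(D)$ is a positive clique. Since the sets $D\cup N(D)$ and $V\setminus D$ do not give a decomposition, we have $K=N(D)$ and $D=V\setminus K$. Therefore $K$ is a positive clique, each vertex of $K$ has a neighbor outside $K$, and $N(K)$ is a clique. If there are two positive components, then $G$ is basic.

Suppose that there are at least three. Contracting them gives a connected graph in which every neighborhood is a clique, so any two of them are joined by an edge. Let $K,M$ be distinct positive components and let $u\in K$. The vertex $u$ has a neighbor in some positive component $L\ne K$. If $L\ne M$, then the clique $N(L)$ contains both $u$ and a vertex of $M$. In either case, $u$ has a neighbor in $M$.

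Thus every vertex has a neighbor in each positive component other than its own. Any $u\in K$ and $v\in M$ then lie in the clique $N(L)$ of a third positive component $L$. Hence $G$ is complete. □

The last lemma combines threshold rounding, as used for multiway cuts in [3], with the gluing of consistent distributions, which goes back to Vorob'ev [20].

**Lemma 3.11** (Rounding)**.** *Let $G$ be built from basic graphs by repeated gluing, and let $k\ge1$. Then every $x\ge0$ that satisfies (1) and (2) belongs to $S_{G,k}$.*

*Proof.* For a positive clique $K$, put $m_p(K)=\max_{v\in K}x_v^p$. Define a random stable set $\xi_K$ as follows. Choose label $p$ with probability $m_p(K)$, which is possible by (2), and with the remaining probability take the empty set. If $p$ is chosen, draw a threshold $t$ uniformly from $(0,m_p(K))$ and take
$$\xi_K=\{(v,p): v\in K,\ x_v^p>t\}.$$

For nonempty $T\subseteq K$, the probability that $\xi_K=T\times\{p\}$ is the length of the set
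$$\{t>0:\ \{v\in K:x_v^p>t\}=T\}.$$
Consequently, the restriction of $\xi_K$ to a subclique $K'$ has the distribution of $\xi_{K'}$. In particular, $(v,p)\in\xi_K$ with probability $x_v^p$ for each $v\in K$.

Call a random stable set of $C_k(G)$ *regular* if its restriction to every positive clique $K$ has the distribution of $\xi_K$. The expected incidence vector of a regular set is $x$, so it suffices to construct one.

Let $G$ be basic, with cliques $K_1,\dots,K_r$. Every positive clique lies in some $K_i$, so only these cliques need to be checked. The matrix $(m_p(K_i))$, with rows indexed by $i$, has row sums at most 1.

*Case 1: all column sums are at most 1.* By (1), this includes the case in which $G$ is complete. The matrix lies in the matching polytope of a complete bipartite graph. So there is a random matching between cliques and labels that pairs $K_i$ with $p$ with probability $m_p(K_i)$. Give each matched clique its label and draw its threshold as above. Different cliques get different labels, so the result is stable and regular.

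*Case 2: $r=2$ and $m_p(K_1)+m_p(K_2)>1$ for some $p$.* Draw $t_1$ uniformly from $(0,1)$ and put $t_2=1-t_1$. If $t_i<m_p(K_i)$, give $K_i$ label $p$ and threshold $t_i$. Otherwise, draw $\xi_{K_i}$ conditioned on label $p$ not being chosen. Each clique then has the required distribution.

At least one clique gets label $p$, so $p$ is the only label that they can share. If $u\in K_1$ and $v\in K_2$ are both selected with label $p$, then $x_u^p+x_v^p>t_1+t_2=1$. By (1), $uv$ is not an edge. The result is again stable and regular.

Now let $G$ be obtained by gluing $G[V_1]$ and $G[V_2]$, and take a regular set for each of them. Their restrictions to $V_1\cap V_2$ have the same distribution. Draw this restriction first, and then extend it to $V_1$ and to $V_2$ with the two conditional distributions. Every edge and every positive clique of $G$ lies within $V_1$ or within $V_2$. The union is therefore stable and regular. □

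*Proof of Theorem 3.6.* Clearly (a) implies (b). Lemmas 3.9, 3.10 and 3.11 lead from (b) to (e). Since (1) and (2) are clique inequalities of $C_k(G)$, Chvátal's theorem shows that (e) implies (a). □

## 4. Algorithmic consequences

The algorithm of [12] branches on a fractional variable $x_p^p$ when there is one, and otherwise uses a three-way constraint branching. Suppose that $C_k(G)$ is perfect and that all clique cuts are enforced. By Proposition 2.1(a), every vertex of the relaxation at which the $x_p^p$ are integral is itself integral. The three-way rule is then never needed. If $k\ge2$ and $C_k(G)$ is not perfect, Theorems 3.2 and 3.6 provide an odd hole, and Proposition 2.1(b) applies.

The two decompositions also give small formulations.

**Proposition 4.1.** *Let $k\ge2$, $n=|V|$ and $m=|E|$. One can decide in polynomial time whether $C_k(G)$ is perfect. If it is, then the $k$-MBS problem is solvable in polynomial time, even with weights that depend on the labels. Moreover, $S_{G,k}$ is then the projection of a polyhedron with $O(k(n+m))$ constraints.*

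*Proof.* A maximum weight stable set of a perfect graph can be found in polynomial time [15]. It remains to treat recognition and the formulation.

Let $k=2$, and treat each component of $G$ separately. Unless the graph is balanced or a triangle, search for a split by the constructions of Section 3.1, trying every root. Verify the split, and repeat on the two pieces. If $C_2(G)$ is perfect, the search never fails. If it never fails, the 2-join theorem shows that $C_2(G)$ is perfect. Each split adds two vertices in total and leaves pieces with at least three vertices, so fewer than $n$ splits occur.

For $T\subseteq V$, let $\Pi(G,T)$ be the set of points of $[0,1]^{V\times\{1,2\}}$ that satisfy all clique inequalities except possibly $x_t^1+x_t^2\le1$ for $t\in T$. Then $S_{G,2}=\Pi(G,\emptyset)$. Consider a split with negative edges between its sides, and regard $b$ in $G_1$ and $a$ in $G_2$ as new vertices. We claim that $\Pi(G,T)$ is the projection of the set of points in
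$$\Pi(G_1,(T\cap A)\cup\{b\})\times\Pi(G_2,(T\cap B)\cup\{a\})$$
whose new coordinates satisfy $x_a^p+x_b^p=1$ for $p=1,2$.

Indeed, a clique that meets both sides is the union of a clique in $A_0\times\{p\}$ and a clique in $B_0\times\{p\}$, for some $p$. The two factors bound their weights by $1-x_b^p$ and $1-x_a^p$, and these bounds sum to 1. Conversely, a point of $\Pi(G,T)$ is extended by taking for $x_a^p$ the largest weight of a clique in $A_0\times\{p\}$.

A split changes the total number of edges by $|A_0|+|B_0|-|A_0||B_0|\le1$. A balanced piece needs only bounds and edge inequalities, and a triangle needs a constant number of constraints. Iterating the claim gives $O(n+m)$ constraints.

Let $k\ge3$. Condition (c) of Theorem 3.6 can be tested directly. For the formulation, replace $\max_{v\in K}x_v^p$ by a new variable $z_K^p$, with $z_K^p\ge x_v^p$ for all $v\in K$. Write (2) for the maximal cliques of the chordal graph $G^+$, whose total size is $O(n+m)$ [14]. Write (1) for every negative edge.

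Each larger negative clique lies in a complete basic graph of the decomposition with $r\ge3$. For such a basic graph, write $\sum_i z_{K_i}^p\le1$ for every $p$. These basic graphs share no negative edge, and each has at least as many negative edges as vertices. The total number of constraints is $O(k(n+m))$. □

The last result concerns the sequence $v(G,1)\le v(G,2)\le\cdots$ considered in [12].

**Corollary 4.2.** *Suppose that $C_3(G)$ is perfect. For every $k\ge1$, the convex hull of the incidence vectors of the vertex sets of $k$-balanced induced subgraphs is*
$$\Big\{y\in[0,1]^V:\ \sum_{v\in K}y_v\le k\ \text{ for every negative clique }K\Big\}.$$
*Consequently, $v(G,k)$ is a concave function of $k$.*

*Proof.* The inequalities are valid. If $y$ satisfies them, then $x_v^p=y_v/k$ satisfies (1) and (2). By Theorem 3.6 and Lemma 3.11, $x\in S_{G,k}$, and summing over the labels gives $y$. For concavity, note that the average of optimal points for $k-1$ and $k+1$ is feasible for $k$. □

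## 5. Conclusion

For signed graphs without parallel edges and every $k\ge2$, we have determined when the conflict graph of the $k$-MBS problem is perfect. Odd holes are the only obstruction in all cases, but the structure changes between two and three labels. With two labels, the class contains all balanced graphs and all parity graphs with negative edges, and it is closed under switching. With three or more labels, a single cycle with exactly one negative edge already destroys perfection, and further labels change nothing. This agrees with the weaker relaxations reported in [12] for $k\ge3$, although it does not quantify them.

Our results describe the labeled polytope and the faces of the representatives polytope on which the representatives are fixed. They do not describe the whole representatives polytope. They also leave open Coutinho's question [7] of when the projected clique relaxation is exact although $C_2(G)$ is imperfect. Two further questions are to allow parallel edges of opposite signs, and to determine when clique and odd hole inequalities together describe $S_{G,k}$.

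## References

[1] F. Barahona and A.R. Mahjoub. Facets of the balanced (acyclic) induced subgraph polytope. *Mathematical Programming*, 45:21–33, 1989.

[2] M. Burlet and J.-P. Uhry. Parity graphs. *Annals of Discrete Mathematics*, 21:253–277, 1984.

[3] G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for multiway cut. *Journal of Computer and System Sciences*, 60:564–574, 2000.

[4] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18:138–154, 1975.

[5] S. Cicerone and G. Di Stefano. On the extension of bipartite to parity graphs. *Discrete Applied Mathematics*, 95:181–195, 1999.

[6] G. Cornuéjols and W.H. Cunningham. Compositions for perfect graphs. *Discrete Mathematics*, 55:245–254, 1985.

[7] G. Coutinho. A Lovász theta parameter and theta body for signed graphs. arXiv:2608.01716, 2026.

[8] W.H. Cunningham. Decomposition of directed graphs. *SIAM Journal on Algebraic and Discrete Methods*, 3:214–228, 1982.

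[9] J.A. Davis. Clustering and structural balance in graphs. *Human Relations*, 20:181–187, 1967.

[10] D. de Werra and A. Hertz. On perfectness of sums of graphs. *Discrete Mathematics*, 195:93–101, 1999.

[11] G.A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76, 1961.

[12] R. Figueiredo, Y. Frota, and M. Labbé. A branch-and-cut algorithm for the maximum $k$-balanced subgraph of a signed graph. *Discrete Applied Mathematics*, 261:164–185, 2019.

[13] R. Figueiredo, M. Labbé, and C.C. de Souza. An exact approach to the problem of extracting an embedded network matrix. *Computers & Operations Research*, 38:1483–1492, 2011.

[14] M.C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs.* Academic Press, 1980.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

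[16] F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2:143–146, 1953.

[17] A. Hertz. On perfect switching classes. *Discrete Applied Mathematics*, 89:263–267, 1998.

[18] G. Ravindra and K.R. Parthasarathy. Perfect product graphs. *Discrete Mathematics*, 20:177–186, 1977.

[19] D. Seinsche. On a property of the class of $n$-colorable graphs. *Journal of Combinatorial Theory, Series B*, 16:191–193, 1974.

[20] N.N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and its Applications*, 7:147–163, 1962.

[21] A. Weller and T. Jebara. On MAP inference by MWSS on perfect graphs. In *Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence*, 2013.
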